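\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\overline{\mathbf{U}}}
\newcommand{\tS}{\widetilde{\mathbf{S}}}
\begin{document}

\title{Square-root weights for a Jacobi-like algorithm that approximates a few extreme eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which weights are best in Rusu's greedy Jacobi-like algorithm for a few extreme eigenvectors of a symmetric matrix of order $n$. We propose $\alpha_i=\sqrt{n+1-i}-\sqrt{i}$. With these weights, in exact arithmetic, for every input, every $p\le n/\ln^2 n$ and every $k$ above a constant multiple of $np$, the sums of the $p$ largest and of the $p$ smallest eigenvalues are found in $k$ steps with an error of $O(\sqrt{np/k})$ times the $\ell_1$ norm of the rest of the spectrum, plus a term that is exponentially small in $k/(np)$. Larger $p\le n/2$ costs at most a logarithmic factor. No spectral gap, initial guess or randomness is needed. We then show that, for $np\le k\le cn^2/\ln^2n$, no weights fixed in advance improve the square-root term by more than a factor $O(\ln n)$. Finally, we give matrices on which $O(n)$ steps recover $99\%$ of the largest eigenvalue, while the classic Jacobi method needs $\Omega(n^{3/2}/\ln n)$ steps to recover any fixed fraction of it.
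\end{abstract}

\section{Introduction}

Principal component analysis and many other tasks in signal processing call for only $p\ll n$ extreme eigenvectors of a symmetric matrix of order $n$, often at modest accuracy.

The Jacobi method~\cite{Jacobi,GVL} was designed to find all $n$ of them. Its standard analysis reduces the squared off-diagonal norm by a factor $1-2/(n(n-1))$ per rotation, and uniformly random pivots do the same on average~\cite{DS}. Such bounds say almost nothing until the number of rotations is of order $n^2$. Several variants aim to save rotations: truncated iterations for graph Fourier transforms~\cite{LGT}, sorted partial sweeps for low-rank matrices~\cite{KCL}, and pivot rules that take the gaps between diagonal entries into account~\cite{SN}.

Rusu~\cite{Rusu} proposed to choose each $2\times2$ orthogonal transformation so that a weighted sum $\sum_i\alpha_iS_{ii}$ of the diagonal entries increases as much as possible. This objective is familiar from Brockett's flow~\cite{Brockett} and from sorting Jacobi methods~\cite{Huper}. The same pivot scores appear in the work of Rusu and Rosasco~\cite{RR}, where the weights are estimates of the whole spectrum. In~\cite{Rusu}, the first $p$ weights are equal or vary logarithmically, and the others are zero. The algorithm outperforms the classic Jacobi method in the experiments reported there. For positive definite inputs, the objective is shown to grow geometrically while the pivots are at least as large as the smallest eigenvalue. This leaves open how close the output is to the extreme eigenspace, and how that depends on the weights.

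In this paper, we ask which weights give the best worst-case accuracy after $k$ steps. We show that one vector of weights, depending only on $n$, gives an error of order $\sqrt{np/k}$ relative to the tail of the spectrum, apart from an exponentially decaying term. This holds for every symmetric matrix, at both ends of the spectrum, and for all $p\le n/\ln^2n$ in the same run. For $k$ between $np$ and $cn^2/\ln^2n$, the rate is the best possible for input-independent weights, up to one logarithm. We also prove a polynomial separation from the classic pivot rule. To our knowledge, this is the first guarantee for a greedy Jacobi method that holds for all inputs and is informative after $O(np)$ rotations.

Our claims concern greedy Jacobi methods. Errors relative to the tail of the spectrum are known for other algorithms, including Frequent Directions~\cite{FD}, hierarchical singular value decompositions~\cite{IO} and randomized block Krylov methods~\cite{MM}. These take the target rank as an input, and the first and third depend more favorably on the accuracy. We do not claim a faster method for principal component analysis, nor sparsity of the output.

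Section II recalls the algorithm. Section III introduces the weights and gives the convergence analysis, and Section IV gives the lower bounds. The propositions are proved in the appendices.

\noindent\textbf{Notation.} All matrices are real, $n\ge2$, and arithmetic is exact. A symmetric matrix $\bS$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and diagonal entries $d_i=S_{ii}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The all-ones matrix of order $m$ is $\mathbf{1}_{m\times m}$. A \emph{basic transformation} $\mathbf{G}_{ij}$ is an orthogonal matrix that agrees with the identity outside its principal submatrix on $\{i,j\}$.

\section{The Jacobi-like method with weighted scores}

Fix weights $\alpha_1\ge\dots\ge\alpha_n$. For $i<j$, let $\mathbf{G}_{ij}$ diagonalize the principal submatrix of $\bS$ on $\{i,j\}$, with the larger eigenvalue placed at $i$. The update $\bS\leftarrow\mathbf{G}_{ij}^T\bS\mathbf{G}_{ij}$ raises $d_i$ and lowers $d_j$ by
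\[
g_{ij}=\tfrac12\Big(\sqrt{(d_i-d_j)^2+4S_{ij}^2}-(d_i-d_j)\Big).
\]
This quantity satisfies
\begin{equation}
S_{ij}^2=g_{ij}(g_{ij}+d_i-d_j),\qquad g_{ij}\ge\max\{0,d_j-d_i\}.
\label{eq:g}
\end{equation}
The \emph{score} of the pair is $\mathcal{C}_{ij}=(\alpha_i-\alpha_j)g_{ij}$, and the algorithm of~\cite{Rusu} always takes a pair of largest score. Ties may be broken arbitrarily. If all scores vanish, the matrix is left unchanged. We write $\bS^{(k)}=(\bU^{(k)})^T\bS\bU^{(k)}$ for the matrix after $k$ steps.

We measure the error by the \emph{deficits}
\[
\delta_q(\bS)=\sum_{i\le q}(\lambda_i-d_i)=\sum_{i>q}(d_i-\lambda_i),\qquad 1\le q<n,
\]
which are nonnegative by Ky Fan's maximum principle. Thus $\delta_p(\bS^{(k)})$ is the trace error of the first $p$ columns of $\bU^{(k)}$, and $\delta_{n-p}(\bS^{(k)})$ is that of the last $p$ columns. For positive semidefinite $\bS$, the accuracy measure of~\cite{Rusu} for the leading eigenspace equals $1-\delta_p/\sum_{i\le p}\lambda_i$. A step with pivot $(i,j)$ lowers $\delta_q$ by $g_{ij}$ when $i\le q<j$ and leaves the other deficits unchanged. In particular, no deficit ever increases.

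\section{The proposed method}

Weights that vanish beyond position $p$ cannot give a general guarantee. For $\bS=\mathbf{I}_p\oplus\frac12\mathbf{1}_{(n-p)\times(n-p)}$ all their scores are zero, and the accuracy stays at or below $2p/(n-p)$. Strictly decreasing weights remove such fixed points, but they allow the algorithm to spend its steps on any of the $n(n-1)/2$ pairs. Two things must therefore be balanced:
\begin{enumerate}
\item[(A)] the differences $\alpha_i-\alpha_j$ must be large, so that small scores imply a small error;
\item[(B)] the range $\alpha_1-\alpha_n$ must be small, so that the scores become small quickly.
\end{enumerate}
We take
\begin{equation}
\alpha_i=\sqrt{n+1-i}-\sqrt{i},\qquad i=1,\dots,n.
\label{eq:alpha}
\end{equation}
The error will be compared with the tail of the spectrum,
\[
t_p=\min_{\sigma\in\mathbb{R}}\sum_{i=p+1}^{n-p}|\lambda_i-\sigma|,\qquad 0\le p\le n/2 .
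\]
If $\bS$ is positive semidefinite, then $t_p\le\sum_{i>p}\lambda_i$. If $\bS$ has rank at most $p$, then $t_p=0$. We also put
\[
\theta=\theta(n,p)=1+\sqrt{p/n}\,\ln n .
\]
Note that $\theta\le2$ for $p\le n/\ln^2n$, and that $\theta\le1+\ln n$ always.

\subsection{Three building blocks}

The first result bounds a deficit without reference to the weights or to any spectral gap.

\noindent\textbf{Proposition 1.} Let $\bS$ be symmetric with $g_{ij}\le2D$ for all $i<j$. For all $1\le q<n$ and $\eta>0$,
\[
\delta_q(\bS)\le2\min\{q,n-q\}(\eta+2D)+\sum_{i<j}\frac{S_{ij}^2}{|d_i-d_j|+2\eta}.
\]
\hfill$\blacksquare$

The second uses the shape of~\eqref{eq:alpha}. It controls the off-diagonal part of $\bS$ after the rows and columns with large diagonal entries have been scaled down. Because of this scaling, the largest eigenvalues will not enter the square-root term of the error.

\noindent\textbf{Proposition 2.} Let $\bS$ be symmetric, let $\tau$ be its largest score for the weights~\eqref{eq:alpha}, and let $D=\tau\sqrt n$. For $M>0$ put $w_i=M/(M+|d_i|)$ and $\widetilde S_{ij}=\sqrt{w_iw_j}\,S_{ij}$. Then
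\[
\sum_{i<j}\widetilde S_{ij}^2\le21\,D\,\|\tS\|_* .
\]
\hfill$\blacksquare$

Together, they show that the $2\times2$ principal submatrices certify the accuracy of the extreme eigenvalues.

\noindent\textbf{Proposition 3.} Let $\bS$ and $D$ be as in Proposition 2, and let $1\le p\le n/2$. If $1\le\min\{q,n-q\}\le p$, then
\begin{equation}
\delta_q(\bS)\le40\sqrt{pD\,t_p}+400\,\theta pD .
\label{eq:static}
\end{equation}
For $p<q<n-p$ we have $\delta_q\le\delta_p+\delta_{n-p}+t_p$.\hfill$\blacksquare$

\subsection{The resulting iterative algorithm}

Algorithm 1 is the algorithm of~\cite{Rusu}, run with the $n$ weights~\eqref{eq:alpha}. The dimension $p$ is not an input and can be chosen after the run.

\begin{algorithm}[t]
\caption{\textbf{Input:} a symmetric $\bS\in\mathbb{R}^{n\times n}$ and a number of steps $k$.\newline\textbf{Output:} $\bS^{(k)}$ and the factors of $\bU^{(k)}$.}
\begin{algorithmic}
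\State \textbf{1.} Set the weights by~\eqref{eq:alpha} and compute $\mathcal{C}_{ij}$ for all $i<j$.
\State \textbf{2.} Repeat $k$ times, or until all scores vanish:
\begin{itemize}
\item Take a pair $i<j$ of largest score.
\item Store $\mathbf{G}_{ij}$ and set $\bS\leftarrow\mathbf{G}_{ij}^T\bS\mathbf{G}_{ij}$.
\item Recompute the scores of the pairs that meet $\{i,j\}$.
\end{itemize}
\end{algorithmic}
\end{algorithm}

Although all pairs now compete, a step still takes $O(n)$ operations. Keep the scores in a quadtree whose nodes hold the maxima of square subarrays. A step changes two rows and two columns of scores, and these meet $O(n+n/2+n/4+\cdots)$ nodes. The whole run takes $O(n^2+nk)$ operations, including the formation of the desired columns of $\bU^{(k)}$.

\subsection{Convergence analysis}

The following is our main result.

\noindent\textbf{Proposition 4.} Let $\bS$ be any symmetric matrix, let $1\le p\le n/2$, and let $k\ge10^4\,\theta np$. For every $q$ with $1\le\min\{q,n-q\}\le p$, Algorithm 1 gives
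\begin{equation}
\delta_q(\bS^{(k)})\le150\sqrt{\frac{\theta np}{k}}\;t_p+t_0\exp\Big(-\frac{k}{10^4\,\theta np}\Big).
\label{eq:main}
\end{equation}
\hfill$\blacksquare$

The constants have not been optimized. The factor $n$ is necessary for every method that builds its output from basic transformations. Indeed, a column of a product of $k$ of them has at most $k+1$ nonzero entries, so for $\bS=\mathbf{1}_{n\times n}$ it captures at most a fraction $(k+1)/n$ of $\lambda_1$.

\noindent\textbf{Remark 1 (Principal components).} Let $\bS=\mathbf{XX}^T$, and let $\bU_p$ hold the first $p$ columns of $\bU^{(k)}$. Put $e_p=\sum_{i>p}\lambda_i$, the least squared Frobenius error of a rank-$p$ approximation of $\mathbf{X}$. Then $\|\mathbf{X}-\bU_p\bU_p^T\mathbf{X}\|_F^2=e_p+\delta_p$. If $e_p>0$ and $0<\varepsilon\le1$, this is at most $(1+\varepsilon)e_p$ after
\[
k=O\big(\theta np\,(\varepsilon^{-2}+\ln(\tr\bS/e_p))\big)
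\]
steps. When there is a gap, the standard inequality $(\lambda_p-\lambda_{p+1})\sin^2\phi\le\delta_p$ also bounds the largest canonical angle $\phi$ between the range of $\bU_p$ and the leading eigenspace.\hfill$\blacksquare$

\noindent\textbf{Remark 2 (Low-rank inputs).} The experiments of~\cite{Rusu} show much faster progress on matrices of low rank. For the weights~\eqref{eq:alpha} this behavior can be proved. Let $\bS$ have rank $p\le n/2$, with eigenvalues of either sign. Then $t_p=0$, and by Propositions 3 and 4 every deficit is at most $2\|\bS\|_*e^{-k/(10^4\theta np)}$ once $k\ge10^4\theta np$. Every iterate satisfies
\[
\sum_{i\ne j}S_{ij}^2=\sum_i(\lambda_i^2-d_i^2)\le2\sum_i\lambda_i(\lambda_i-d_i)=2\sum_{q<n}(\lambda_q-\lambda_{q+1})\delta_q .
\]
Hence $O(\theta np\ln(2/\varepsilon))$ steps bring the Frobenius norm of the \emph{entire} off-diagonal part below $\varepsilon\|\bS\|_*$, for $0<\varepsilon\le1$. The algorithm is not told the rank.\hfill$\blacksquare$

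\noindent\textbf{Remark 3 (Equally spaced weights).} For $\alpha_i=n-i$ and positive semidefinite $\bS$ there is a weaker bound with small constants. The scores of all steps add up to at most $n\tr\bS$, so one of the first $k$ iterates has largest score $\tau\le n\tr\bS/k$. For this iterate $g_{ij}\le\tau/(j-i)$. Semidefiniteness gives $g_{ij}\le d_j$, so $S_{ij}^2\le g_{ij}d_i$ by~\eqref{eq:g}. It follows that $\sum_{i<j}S_{ij}^2\le\tau(1+\ln n)\tr\bS$. Proposition 1, with $2D=\tau$ and the best $\eta$, yields
\[
\delta_p(\bS^{(k)})\le2(\sqrt z+z)\tr\bS,\qquad z=np(1+\ln n)/k .
\]
\hfill$\blacksquare$

\section{Worst-case comparisons}

In this section, we compare Algorithm 1 with 1) the same algorithm under other weights and 2) the classic Jacobi method. In both comparisons, one diagonal block hides large eigenvalues behind small entries, while another block attracts the pivots. Examples of this shape are known for greedy Cholesky pivoting~\cite{Epperly}. Here we must also show that the second block keeps attracting the pivots as it is rotated. For this we adapt the covering argument of Frerix and Bruna~\cite{FB}.

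\subsection{Other choices of the weights}

\noindent\textbf{Proposition 5.} There is an absolute constant $c>0$ with the following property. Let $p\ge1$ and $np\le k\le cn^2/\ln^2n$, and let $\alpha_1\ge\dots\ge\alpha_n$ be arbitrary. Then there is a nonzero positive semidefinite $\bS$ on which the algorithm with these weights gives
\[
\delta_p(\bS^{(k)})\ge\frac{c}{\ln n}\sqrt{\frac{np}{k}}\;\tr\bS .
\]
\hfill$\blacksquare$

In this range $\theta\le2$, and $\tr\bS\ge t_0\ge t_p$. The square-root term of~\eqref{eq:main} is therefore optimal within a factor $O(\ln n)$, even against weights tuned to $n$, $p$ and $k$. The proposition does not cover weights that depend on $\bS$ or change during the run. We make no optimality claim for the exponential term.

\subsection{The classic Jacobi method}

The classic method pivots on an off-diagonal entry of largest absolute value. We allow it any rule for ties and any basic transformation that zeroes the pivot.

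\noindent\textbf{Proposition 6.} There is an absolute constant $c>0$ such that, for all large $n$, some nonzero positive semidefinite $\bS$ with $\lambda_1\ge0.99\tr\bS$ has the following property. During the first $cn^{3/2}/\ln n$ steps of the classic Jacobi method, every diagonal entry is at most $20\lambda_1/\sqrt n$.\hfill$\blacksquare$

On the same matrices, Proposition 4 with $p=1$ gives $S^{(k)}_{11}\ge0.99\lambda_1$ after $k=O(n)$ steps of Algorithm 1.

\section{Conclusions}

With weights supported on the first $p$ positions, the greedy Jacobi-like algorithm can miss the leading eigenspace entirely. With square-root weights, $O(np/\varepsilon^2)$ steps find the sums of the $p$ extreme eigenvalues of every symmetric matrix within $\varepsilon\|\bS\|_*$, for $p\le n/\ln^2n$. No fixed weights improve this rate by more than a logarithm in the range of Proposition 5, and the classic pivot rule can be polynomially slower. It remains open whether that logarithm can be removed, and whether $3/2$ is the true exponent for the classic rule. We have not studied the practical constants or the effect of rounding errors.

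\appendices

\section*{Appendix: Proof of Proposition 1}

We work with a difference of projectors, a device used for Lieb--Thirring inequalities at positive density~\cite{FLLS}. Let $\mathbf{P}$ be the orthogonal projector onto eigenvectors for $\lambda_1,\dots,\lambda_q$, and let $\mathbf{Q}=\mathbf{P}-\diag(\mathbf{I}_q,\mathbf{0})$. Then $\delta_q=\tr(\mathbf{QS})$ and $\tr\mathbf{Q}=0$. Also $Q_{ii}\in[-1,0]$ for $i\le q$ and $Q_{ii}\in[0,1]$ for $i>q$. These facts and $\mathbf{P}^2=\mathbf{P}$ give
\[
\sum_i|Q_{ii}|\le2\min\{q,n-q\},\qquad\sum_jQ_{ij}^2=|Q_{ii}| .
\]
Let $\mu=D+\min_{i\le q}d_i$. Put $h_i=d_i-\mu$ for $i\le q$ and $h_i=\mu-d_i$ for $i>q$. By~\eqref{eq:g}, $d_j-d_i\le2D$ whenever $i<j$. So every $h_i\ge-D$, and thus $-h_i\le2D-|h_i|$. Since $|h_i|+|h_j|\ge|d_i-d_j|$, we get
\begin{align*}
\sum_iQ_{ii}d_i&=-\sum_ih_i|Q_{ii}|\le(\eta+2D)\sum_i|Q_{ii}|-\sum_{i,j}(|h_i|+\eta)Q_{ij}^2\\
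&\le2\min\{q,n-q\}(\eta+2D)-\sum_{i<j}(|d_i-d_j|+2\eta)Q_{ij}^2 .
\end{align*}
Add $2\sum_{i<j}Q_{ij}S_{ij}$ to both sides, and apply $2uv-au^2\le v^2/a$ to each pair.

\section*{Appendix: Proof of Proposition 2}

\emph{The weights.} For $i<j$ put $s=j-i$ and $b=\min\{i,n+1-j\}$. The difference $\alpha_i-\alpha_j$ is a sum of two positive terms, one of which is $\sqrt{b+s}-\sqrt b$. Therefore
\begin{equation}
g_{ij}\le\gamma_{ij}:=\tau\,\frac{\sqrt{b+s}+\sqrt b}{s}\le\min\Big\{\frac{2D}{s},\ \frac{2\tau\sqrt b}{s}+\frac{\tau}{\sqrt s}\Big\}.
\label{eq:gamma}
\end{equation}
Set $\gamma_{ij}=0$ if $i<1$ or $j>n$, that is, if $b\le0$. The values of $b$ for the pairs $(i,i+s)$ and $(i-s,i)$ differ by at most $s$. If both are positive, the two values of $\gamma$ differ by at most $2\tau/\sqrt s$. If only one is positive, it is at most $s$, and its $\gamma$ is at most $(1+\sqrt2)\tau/\sqrt s$. For every $i$ we obtain
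\begin{equation}
\sum_{s=1}^{n-1}|\gamma_{i,i+s}-\gamma_{i-s,i}|\le\sum_{s=1}^{n-1}\frac{5\tau}{2\sqrt s}\le5D .
\label{eq:cancel}
\end{equation}
This cancellation is what avoids the logarithm of Remark 3.

\emph{One entry.} Let $x_i=w_id_i$ be the diagonal entries of $\tS$, and let $a_i$ be those of $(\tS^2)^{1/2}$. Then $\sum_ia_i=\|\tS\|_*$. The Cauchy--Schwarz inequality in an eigenbasis gives $|\widetilde S_{ij}|\le\sqrt{a_ia_j}$, and in particular $|x_i|\le a_i$. Define
\[
F_{ij}(x)=\int_0^x\min\{\gamma_{ij},|u|\}\,du .
\]
Fix $i<j$, and write $\gamma=\gamma_{ij}$, $a=\max\{a_i,a_j\}$ and $y=x_i-x_j$. We claim that
\begin{equation}
\widetilde S_{ij}^2\le2\min\{\gamma,a\}^2+F_{ij}(x_i)-F_{ij}(x_j).
\label{eq:entry}
\end{equation}
The map $d\mapsto Md/(M+|d|)$ is increasing and $1$-Lipschitz. We have three cases:
\begin{itemize}
\item[a)] $\gamma>a$. Then $\widetilde S_{ij}^2\le a^2$. Since $|F_{ij}(x)|\le x^2/2$, we also have $F_{ij}(x_i)-F_{ij}(x_j)\ge-a^2$.
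\item[b)] $\gamma\le a$ and $d_i<d_j$. By~\eqref{eq:g}, $\widetilde S_{ij}^2\le\gamma^2$ and $|y|\le d_j-d_i\le\gamma$. Since $F_{ij}$ is $\gamma$-Lipschitz, $F_{ij}(x_i)-F_{ij}(x_j)\ge-\gamma^2$.
\item[c)] $\gamma\le a$ and $d_i\ge d_j$. Here $w_iw_j(d_i-d_j)\le y$. This is an identity when $d_i$ and $d_j$ have the same sign, and it follows from $w_i,w_j\le1$ otherwise. So~\eqref{eq:g} gives $\widetilde S_{ij}^2\le\gamma^2+\gamma y$. Moreover $F_{ij}(x_i)-F_{ij}(x_j)\ge\gamma y-\gamma^2$, because the nonnegative function $\gamma-\min\{\gamma,|u|\}$ has integral $\gamma^2$ over $\mathbb{R}$.
\end{itemize}
In each case~\eqref{eq:entry} follows.

\emph{Summation.} By~\eqref{eq:gamma},
\[
\sum_{i<j}\min\{\gamma_{ij},\max\{a_i,a_j\}\}^2\le\sum_i2\int_0^\infty\min\{2D/s,a_i\}^2\,ds=8D\|\tS\|_* .
\]
The remaining terms of~\eqref{eq:entry} add up to
\[
\sum_i\int_0^{x_i}\sum_{s=1}^{n-1}\big(\min\{\gamma_{i,i+s},|u|\}-\min\{\gamma_{i-s,i},|u|\}\big)\,du .
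\]
By~\eqref{eq:cancel}, this is at most $5D\sum_i|x_i|\le5D\|\tS\|_*$. The total is at most $21D\|\tS\|_*$.

\section*{Appendix: Proof of Proposition 3}

Scores, deficits and tails do not change when a multiple of the identity is added to $\bS$. We may therefore assume that the median eigenvalue $\lambda_{\lceil n/2\rceil}$ is zero. Then $\sigma=0$ attains the minimum in every tail. If $D=0$, then $\bS$ is diagonal and sorted, and all deficits vanish. Otherwise, apply Proposition 2 with
\[
M=t_p/p+42D,
\]
and write $T=\|\tS\|_*$.

\emph{The nuclear norm of the scaled matrix.} Since all $w_i\le1$, each singular value of $\tS$ is at most the corresponding singular value of $\bS$. So all but the $2p$ largest add up to at most $t_p$. Since $|x_i|\le M$, Proposition 2 gives $\|\tS\|_F^2\le(M+42D)T$. Therefore
\[
T\le t_p+\sqrt{2p(M+42D)T}\le t_p+p(M+42D)+T/2,
\]
which means that $T\le4pM$.

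\emph{Interior pairs.} If $|d_i|\ge M$, then $|x_i|\ge M/2$. So there are at most $8p$ such indices. Let $8p<i\le n-8p$. There are then indices $i'\le i\le i''$ with $|d_{i'}|,|d_{i''}|<M$. By~\eqref{eq:g} and~\eqref{eq:gamma},
\[
d_{i''}-2D\le d_i\le d_{i'}+2D .
\]
Hence $|d_i|\le M+2D\le22M/21$ and $w_i\ge21/43$. It follows that
\begin{equation}
\sum_{8p<i<j\le n-8p}S_{ij}^2\le(43/21)^2\cdot21D\cdot4pM\le360\,pDM .
\label{eq:interior}
\end{equation}

\emph{The other pairs.} These have $b\le8p$, and there are at most two of them for each value of $b$ and $s$. For $\eta\ge D$, \eqref{eq:g} and $g_{ij}\le2D$ give $S_{ij}^2/(|d_i-d_j|+2\eta)\le g_{ij}$. For fixed $b\le\min\{8p,n\}$,
\[
\sum_{s=1}^{n-1}\Big(\frac{2\tau\sqrt b}{s}+\frac{\tau}{\sqrt s}\Big)\le2\tau\sqrt b\,(1+\ln n)+2D\le6\theta D .
\]
By~\eqref{eq:gamma}, these pairs contribute at most $96\,\theta pD$ to the sum in Proposition 1.

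Now take $\eta=10\sqrt{DM}\ge D$. Proposition 1 and~\eqref{eq:interior} give
\[
\delta_q\le2p\eta+4pD+96\,\theta pD+180\,pDM/\eta\le38p\sqrt{DM}+100\,\theta pD .
\]
Since $p\sqrt{DM}\le\sqrt{pDt_p}+7pD$, this proves~\eqref{eq:static}.

\emph{The middle deficits.} Let $p<q<n-p$. Write $t_p=t^++t^-$, where $t^+$ and $t^-$ come from the positive and the negative eigenvalues among $\lambda_{p+1},\dots,\lambda_{n-p}$. Any sum of distinct diagonal entries is at least the sum of all negative eigenvalues, so
\[
\sum_{p<i\le q}d_i+\sum_{i>n-p}d_i\ge\sum_{i>n-p}\lambda_i-t^- .
\]
Thus $-\sum_{p<i\le q}d_i\le\delta_{n-p}+t^-$. Together with $\sum_{p<i\le q}\lambda_i\le t^+$, this gives $\delta_q\le\delta_p+\delta_{n-p}+t_p$.

\section*{Appendix: Proof of Proposition 4}

Put $N=\theta np$, and let $D_r$ be $\sqrt n$ times the largest score of $\bS^{(r)}$. Consider
\[
\psi_r=\frac1{2\sqrt n}\sum_i\alpha_i\big(\lambda_i-S^{(r)}_{ii}\big)=\frac1{2\sqrt n}\sum_{q<n}(\alpha_q-\alpha_{q+1})\,\delta_q(\bS^{(r)}) .
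\]
A step raises the weighted trace by its score, so $\psi_{r+1}=\psi_r-D_r/(2n)$. Since $\alpha_1-\alpha_n\le2\sqrt n$, we have $0\le\psi_r\le\max_q\delta_q(\bS^{(r)})$. After the median is shifted to zero, each deficit is at most the sum of the positive eigenvalues minus the sum of the negative ones. Hence $\psi_0\le t_0$.

Both parts of Proposition 3 give
\[
\psi_r\le t_p+80\sqrt{pD_rt_p}+800\,\theta pD_r\le2t_p+2400\,\theta pD_r .
\]
Consequently,
\[
\psi_{r+1}-2t_p\le\Big(1-\frac1{4800N}\Big)(\psi_r-2t_p).
\]
With $h=\lceil k/2\rceil$ and $E=t_0e^{-k/(10^4N)}$, we obtain $\psi_h\le2t_p+E$.

The numbers $D_r/(2n)$ for $h\le r\le k$ add up to at most $\psi_h$, and there are at least $k/2$ of them. Put $z=N/k\le10^{-4}$. Then some $r\le k$ has $\theta pD_r\le4z(2t_p+E)$. Deficits never increase, so~\eqref{eq:static} at this iterate yields
\begin{align*}
\delta_q(\bS^{(k)})&\le80\sqrt{z\,t_p(2t_p+E)}+1600z(2t_p+E)\\
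&\le114\sqrt z\,(t_p+E/4)+32\sqrt z\,t_p+0.16E\\
&\le150\sqrt z\,t_p+E .
\end{align*}

\section*{Appendix: Proof of Proposition 5}

\emph{A covering bound.} Let $1\le r\le m^2$ and $0<\xi<1$. The $2\times2$ orthogonal group has a $(\xi/r)$-net of at most $10r/\xi$ points in the spectral norm. Round each factor of a product to this net, as in~\cite{FB}. This gives a set of at most
\begin{equation}
(5m^4/\xi)^r
\label{eq:net}
\end{equation}
orthogonal matrices that approximates, within $\xi$, every product of at most $r$ basic transformations of order $m$.

\emph{A block that is slow to diagonalize.} Let $c_0=200^{-2}$ and $\mathbf{Z}=\diag(\mathbf{I}_\ell,\mathbf{0}_{\ell\times\ell},-\mathbf{I}_\ell)$. For all large $\ell$ there is a symmetric $\mathbf{B}$ with $\|\mathbf{B}-\mathbf{Z}\|_2\le1/16$ and the following property.
\begin{itemize}
\item[(P)] If $\mathbf{U}$ is a product of at most $c_0\ell^2/\ln\ell$ basic transformations, and $I,I'$ are disjoint sets of at least $\ell/2$ indices each, then $(\mathbf{U}^T\mathbf{BU})_{ij}^2\ge c_0/\ell$ for some $i\in I$ and $j\in I'$.
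\end{itemize}
To see this, take $\mathbf{B}=\mathbf{Z}+\mathbf{H}/(100\sqrt\ell)$, with $\mathbf{H}$ from the Gaussian orthogonal ensemble of order $3\ell$ and off-diagonal variance one. Since $\|\mathbf{H}\|_2/\sqrt{3\ell}\to2$ in probability~\cite{AGZ}, the norm condition holds with probability tending to one.

For fixed $\mathbf{U}$, $I$ and $I'$, the entries in (P) are independent Gaussians with standard deviation $1/(100\sqrt\ell)$. Whatever their means, the probability that all have absolute value at most $1/(100\sqrt\ell)$ is at most $0.8^{\ell^2/4}$. There are at most $3^{3\ell}$ pairs $(I,I')$. For large $\ell$, the net~\eqref{eq:net} with $\xi=1/(800\sqrt\ell)$ has at most $e^{5c_0\ell^2}$ points. So, with probability tending to one, each net point and each pair of sets has an entry of absolute value above $1/(100\sqrt\ell)$. Moving $\mathbf{U}$ by $\xi$ changes an entry by at most $2\xi\|\mathbf{B}\|_2\le1/(200\sqrt\ell)$. This proves (P).

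\emph{Parameters.} Put
\[
\ell=\Big\lceil\frac{24k\ln n}{c_0n}\Big\rceil,\qquad\nu=\Big\lfloor\frac n{6\ell}\Big\rfloor,\qquad m=\nu\ell,\qquad\rho^2=\frac{6\ln n}p,\qquad\beta=\frac1{2\rho}\sqrt{\frac{c_0}{\ell}} .
\]
If $c$ is small enough, the assumption on $k$ makes $n$ and $\ell$ large and gives $\ell\le n/6$. Hence $m\ge n/12$, and
\begin{equation}
\frac{c_0}{34\ln n}\sqrt{\frac{np}k}\le\beta\le1 .
\label{eq:beta}
\end{equation}
Choose $\mathbf{V}\in\mathbb{R}^{p\times m}$ with unit columns whose pairwise inner products are at most $\rho$ in absolute value. Such a matrix exists: for independent entries $\pm p^{-1/2}$, Hoeffding's inequality bounds the probability of failure for one pair by $2n^{-3}$.

\emph{The matrix.} Cut $\{1,\dots,6m\}$ into six consecutive intervals of length $m$. The \emph{oscillation} on an interval is its largest weight minus its smallest.
\begin{itemize}
\item If the oscillation on the second interval is at least that on the fifth, call the first three intervals $J_1,J_2,J_3$, call the fifth $J_0$, and set $\kappa=8$.
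\item Otherwise, call the last three $J_1,J_2,J_3$, call the second $J_0$, and set $\kappa=2$.
\end{itemize}
Let $\omega$ be the oscillation on $J_0$. In both cases
\begin{equation}
\alpha_i-\alpha_j\ge\omega\qquad\text{for all }i\in J_1,\ j\in J_3 .
\label{eq:osc}
\end{equation}
Let $\bS$ be the direct sum of the following blocks.
\begin{itemize}
\item On $J=J_1\cup J_2\cup J_3$, place $\nu$ copies of $\mathbf{B}+\kappa\mathbf{I}$. Each has its first, middle and last $\ell$ indices in $J_1$, $J_2$ and $J_3$, respectively.
\item On $J_0$, place $\beta\mathbf{V}^T\mathbf{V}$ plus the diagonal matrix with entries $4+(\alpha_i-\min_{j\in J_0}\alpha_j)/\omega$. If $\omega=0$, take these entries to be $4$.
\item Every other index is a $1\times1$ block. Its value is $6.5$ if it precedes $J_0$, it is $0$ if the index follows both $J$ and $J_0$, and it is $3.5$ otherwise.
\end{itemize}
This matrix is positive semidefinite, and $\tr\bS\le10n$.

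\emph{The first $k$ pivots lie in $J$.} Suppose that fewer than $k$ steps have been made, all within $J$. The diagonal entries on $J$ are within $17/16$ of $\kappa$, and those on $J_0$ lie in $[4,6]$. So a pair $i<j$ contained in neither $J$ nor $J_0$ has $S_{ij}=0$ and $d_i\ge d_j$, and its score is zero.

A pair in $J_0$ with $\alpha_i=\alpha_j$ has score zero as well. This settles the case $\omega=0$, so let $\omega>0$. Any other pair in $J_0$ has $d_i-d_j=(\alpha_i-\alpha_j)/\omega>0$. By~\eqref{eq:g}, its score is at most
\begin{equation}
\omega S_{ij}^2\le\omega\beta^2\rho^2=\frac{\omega c_0}{4\ell}.
\label{eq:hidden}
\end{equation}

It remains to find a larger score in $J$. A pivot joining two different copies has $S_{ij}=0$ and $d_i<d_j$, so it is a transposition up to signs. The matrix on $J$ is therefore still a direct sum of $\nu$ blocks. Up to a signed permutation, each equals $\mathbf{U}^T\mathbf{BU}+\kappa\mathbf{I}$, where $\mathbf{U}$ has one factor for each pivot made inside that copy.

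The sum of $d_i-\kappa$ over $J_1$ starts at $15m/16$ or more. It never decreases, because $J_1$ is an initial segment of $J$. By Ky Fan's principle, a copy that now has $u$ indices in $J_1$ contributes at most $\min\{u,\ell\}+u/16$ to this sum. The numbers $u$ add up to $m$, so the numbers $\min\{u,\ell\}$ add up to at least $7\nu\ell/8$. Hence at most $\nu/4$ copies have fewer than $\ell/2$ indices in $J_1$. The same argument with signs reversed applies to $J_3$.

At least $\nu/2$ copies therefore have $\ell/2$ or more indices in each of $J_1$ and $J_3$. In one of these copies, the number of pivots made so far is at most
\[
2k/\nu\le24k\ell/n\le c_0\ell^2/\ln\ell .
\]
By (P), $S_{ij}^2\ge c_0/\ell$ for some $i\in J_1$ and $j\in J_3$. Both $d_i+g_{ij}$ and $d_j$ lie between the extreme eigenvalues of this copy, so $g_{ij}+d_i-d_j\le3$. By~\eqref{eq:g} and~\eqref{eq:osc}, $\mathcal{C}_{ij}\ge\omega c_0/(3\ell)$. This exceeds~\eqref{eq:hidden}, so the next pivot lies in $J$.

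\emph{The deficit.} All diagonal entries of $\bS^{(k)}$ are at most $10$. The matrix $\beta\mathbf{V}^T\mathbf{V}$ has rank at most $p$ and trace $\beta m$, so $\sum_{i\le p}\lambda_i\ge\beta n/12$. For small $c$, \eqref{eq:beta} and $k\le cn^2/\ln^2n$ give $\beta\ge240\sqrt{p/n}\ge240p/n$. Thus
\[
\delta_p(\bS^{(k)})\ge\frac{\beta n}{12}-10p\ge\frac{\beta n}{24}\ge\frac{\beta}{240}\tr\bS,
\]
and~\eqref{eq:beta} completes the proof.

\section*{Appendix: Proof of Proposition 6}

Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$, $m=\lfloor10^{-3}\sqrt n\rfloor$ and $h=\lceil0.4m\rceil$. For $\mathbf{Y}\in\mathbb{R}^{(n_1-m)\times m}$ with orthonormal columns, put
\[
\mathbf{P}=\frac12\begin{bmatrix}\mathbf{I}_m\\\mathbf{Y}\end{bmatrix}\begin{bmatrix}\mathbf{I}_m&\mathbf{Y}^T\end{bmatrix},\qquad\bS=\mathbf{P}\oplus\frac{100m}{n_2}\mathbf{1}_{n_2\times n_2}.
\]
Here $\mathbf{P}$ is an orthogonal projector of rank $m$, so $\lambda_1=100m$ and $\tr\bS=101m$. The entries of the second block are at most $0.2/\sqrt n$.

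\emph{The choice of $\mathbf{Y}$.} For an orthogonal $\mathbf{U}$ of order $n_1$, let $\mathbf{v}_i$ consist of the last $n_1-m$ entries of its $i$th column. We claim that $\mathbf{Y}$ can be chosen with the following property.
\begin{itemize}
\item[(Q)] If $\mathbf{U}$ is a product of at most $cn^{3/2}/\ln n$ basic transformations, then $\|\mathbf{Y}^T\mathbf{v}_i\|_2\ge1/3$ for fewer than $h$ indices $i$.
\end{itemize}
We use concentration of Haar measure~\cite[Theorem 5.17]{Meckes}: if $f$ is $1$-Lipschitz on $SO(L)$ for the Frobenius norm, then $\mathbb{P}[f\ge\mathbb{E}f+u]\le e^{-(L-2)u^2/24}$ for $u>0$. Let $\mathbf{Y}$ consist of the first $m$ columns of a Haar matrix of order $L=n_1-m$. Fix $\mathbf{U}$ and a set of $h$ indices, and let $\mathbf{R}$ have the corresponding columns $\mathbf{v}_i$. Since $\|\mathbf{R}\|_2\le1$, the function $f=\|\mathbf{Y}^T\mathbf{R}\|_F$ is $1$-Lipschitz. For large $n$ we have $\mathbb{E}f^2\le mh/L\le h/100$. Hence
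\[
\mathbb{P}[f\ge0.3\sqrt h]\le e^{-(L-2)h/600}\le e^{-c_1n^{3/2}}
\]
for an absolute constant $c_1>0$. There are at most $n^h$ index sets. For large $n$, the net~\eqref{eq:net} with $\xi=0.03$ has at most $e^{5cn^{3/2}}$ points. If $c<c_1/5$, some $\mathbf{Y}$ therefore has $f<0.3\sqrt h$ for all net points and all index sets. Since $1/3-0.03>0.3$, this $\mathbf{Y}$ satisfies (Q).

\emph{The iteration.} Suppose that at most $cn^{3/2}/\ln n$ steps have been made, all in the first block. That block is then the projector $\mathbf{U}^T\mathbf{PU}$. Assume that all its off-diagonal entries are at most $0.2/\sqrt n$ in absolute value. Its diagonal entries then satisfy
\[
d_i(1-d_i)=\sum_{j\ne i}(\mathbf{U}^T\mathbf{PU})_{ij}^2\le0.02,
\]
so none lies in $(0.1,0.9)$.

After a Jacobi step, the new diagonal majorizes the old one. So the $m$ largest diagonal entries of the block still add up to at least $m/2$, and at least $h$ of them are $0.9$ or more. But $d_i\le\frac12(1+\|\mathbf{Y}^T\mathbf{v}_i\|_2)^2$, so each such index has $\|\mathbf{Y}^T\mathbf{v}_i\|_2\ge\sqrt{1.8}-1>1/3$. This contradicts (Q).

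The first block thus contains an off-diagonal entry larger in absolute value than every entry of the second, and the next pivot lies in the first block too. By induction, the second block is untouched during these steps. All diagonal entries therefore stay at most $1$, and $1\le20\lambda_1/\sqrt n$ for large $n$.

\end{document}
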